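# Disturbance Amplification in Passive Mass Networks and Linear Volume Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a suitably damped chain of identical masses, the $\mathcal H_\infty$ gain from a movable point to each intermass displacement is known to be bounded independently of the length. This paper asks which other networks have this property. Identical masses are placed on a connected graph of bounded degree and joined by identical passive links, which have static stiffness and satisfy a mild dissipation condition. One further link ties one mass to the movable point. For every such graph, the largest gain of that link over connected subnetworks of at most $N$ masses is determined, up to constant factors, by one diagonal entry of the resolvent of the graph Laplacian. The gains of all links are bounded, over all subnetworks and points of attachment, if and only if the graph has uniformly linear volume growth. If the growth is linear only when measured from a fixed point of attachment, the first link has bounded gain, but an interior link can have gain of order $N^{1/4}$. This exponent is sharp.

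## I. Introduction

This paper is concerned with the way in which the layout of a passive structure determines its response to ground motion. The simplest layout is a chain of $N$ identical masses, a standard model for a multi-storey building and for a vehicle platoon under symmetric bidirectional control. The gain from the movable point to the vector of all intermass displacements of a chain diverges with $N$ [2]. Yamamoto and Smith [1] showed that the gain to each individual displacement nevertheless stays bounded. It is natural to ask whether this survives when the structure is allowed to branch or widen, and if not, how fast the gain grows.

The closest results that we know of concern chains and rest on the Möbius recursion of [1]. Pates and Yamamoto gave explicit length-independent upper bounds for the first displacement [3], and a lower bound due to the slowest resonance [4]. The recursion was extended to unequal masses in [5]. For general graphs, attention has centred on aggregate measures, such as coherence [6], [7], the stability margin [8] and the $\mathcal H_\infty$-norm from disturbances acting on all agents [9]. Coherence and stability margin improve with the dimension of a lattice [6], [8], although the advantage of high connectivity can be lost when one node is grounded [10]. These results do not settle the present question. On the chain itself the aggregate measures degenerate while the individual gains do not.

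The chains of [1] are exactly the finite connected subgraphs of a half-line that contain its end. We replace the half-line by any connected graph of bounded degree, keep the single link to the movable point, and again take the worst case over finite connected subgraphs. Under the analogue of the dissipation condition of [1], we obtain the following.

1. The worst gain of the first link over subnetworks of at most $N$ masses is given, within factors independent of $N$ and of the graph, by an explicit index. Its order is $N^{1/3}$ for a comb, $(N/\ln N)^{1/2}$ for the square lattice and $N^{1/2}$ for the cubic lattice.
2. All gains are bounded, uniformly over subnetworks and points of attachment, exactly when balls of radius $r$ contain $O(r)$ masses, uniformly in the centre.
3. If only the balls about a fixed point of attachment are so restricted, interior gains are $O(N^{1/4})$, and a tree attains this order.

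The main step is the lower bound. An arbitrary graph with a large index must be cut back to a subnetwork whose parts all resonate together, to within a very narrow bandwidth. We find its shape from an obstacle problem and obtain whole masses by rounding a flow.

Section II collects background and Section III sets up the model. Section IV deals with stability. The results are stated in Section V, which ends with examples, and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

### A. Background on Passive Mechanical Networks

A linear mechanical one-port with rational impedance $Z(s)$ and admittance $Y(s)=Z(s)^{-1}$ is passive exactly when $Z$ is positive real. Such one-ports can be built from springs, dampers and inerters [11]. We use two standard properties of a positive-real $Z\not\equiv0$ [12]. First, $\operatorname{Re}Z(s)>0$ for $\operatorname{Re}s>0$. Second, as $s\to\infty$, $Z(s)$ is asymptotic to a positive multiple of $s$, $1$ or $1/s$.

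### B. Background on Graphs and Flows

Throughout, $G$ is a connected simple graph, finite or infinite, with degrees at most $\Delta$ and distance $d$. For an integer $r\ge1$ put $B(v,r)=\{a:d(v,a)<r\}$, and define
$$
\kappa(G,v)=\sup_{r\ge1}\frac{|B(v,r)|}{r},\qquad \kappa(G)=\sup_v\kappa(G,v).
$$
We say that $G$ has *linear growth from* $v$ if $\kappa(G,v)<\infty$, and *uniformly linear growth* if $\kappa(G)<\infty$.

A *circulation* on a finite directed graph assigns real numbers to the arcs so that inflow equals outflow at each node. We need the integrality theorem for circulations [13, Ch. 11]: given any circulation, there is an integer circulation whose value on every arc lies between the floor and the ceiling of the given value.

## III. Problem Formulation

### A. General notation

The number of vertices of a graph $H$ is $|H|$. We write $e_a$ for a unit coordinate vector, $\mathbf 1$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the $\mathcal H_\infty$-norm. Transposition does not include conjugation. The relation $f\asymp g$ means that $f/g$ lies between two positive constants.

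### B. Network model

Fix a vertex $v$ of $G$. A *subnetwork* of $(G,v)$ is a finite connected subgraph $H$, not necessarily induced, which contains $v$. Each vertex carries a mass $m$ with a scalar displacement, and each edge is a link of admittance $Y(s)$. One more such link, the *ground link*, joins $v$ to the movable point $o$.

Let $\mathcal L_H$ be the Laplacian of $H$ and put $L_H=\mathcal L_H+e_ve_v^{\mathrm T}$. This matrix is positive definite and satisfies $L_H\mathbf 1=e_v$. By Gershgorin's theorem its eigenvalues are at most
$$
\Lambda=2\Delta+1 .
$$
With zero initial conditions and the normalisation $x_o=1$, the transformed displacements of the masses satisfy
$$
(hI+L_H)x=e_v,\qquad h=h(s)=sZ(s)m. \tag{1}
$$
The transfer function from the movable point to the displacement across a link $ab$ is $F_H^{ab}(h)=x_a-x_b$. For the ground link we write $F_H(h)=1-x_v$. When $H$ is a path driven at one end, these are the functions $F_N^{(i)}$ of [1].

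For a function $y$ on the masses and $o$, let
$$
\mathcal E_H(y)=\sum_{\text{links }ab}|y_a-y_b|^2 ,
$$
where the ground link is included. Norms and matrix products involve the masses only. Multiplying (1) by $\bar x^{\mathrm T}$ gives
$$
F_H(h)=\mathcal E_H(x)+h\|x\|^2 . \tag{2}
$$

The quantities to be studied are
$$
\gamma_N^0(G,v)=\sup_{|H|\le N}\|F_H(h(s))\|_\infty,\qquad
\gamma_N(G,v)=\sup_{|H|\le N}\ \max_{\text{links }ab}\|F^{ab}_H(h(s))\|_\infty ,
$$
where $H$ ranges over subnetworks of $(G,v)$, together with $\gamma_N(G)=\sup_v\gamma_N(G,v)$.

## IV. Stability of Passive Interconnection

The following condition is in force for the rest of the paper.

**Assumption A.** $Y(s)=k/s+Y_1(s)$, where $k>0$ and $Y_1$ is rational and positive real with $0<Y_1(0)<\infty$. Moreover, $h(j\omega)\notin[-\Lambda,0]$ for all $\omega>0$.

A parallel spring, damper and inerter, $Y=k/s+c+bs$ with $c>0$ and $b\ge0$, satisfies this for every $\Delta$, since $\operatorname{Im}h(j\omega)>0$. For chains driven at one end, $\Lambda$ can be replaced by $4$. The assumption is then that of [1, Theorem 7], except that it also rules out $h(j\omega)=0$ for $\omega>0$. The proof in [1] uses this exclusion as well.

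We parametrise frequency by $\omega=(k\mu/m)^{1/2}$ and write $h_\mu=h(j\omega)$. Expanding $h=ms^2/(k+sY_1)$ gives
$$
h_\mu=-\mu+j\xi\mu^{3/2}+O(\mu^2)\quad(\mu\downarrow0),\qquad \xi=\frac{Y_1(0)}{\sqrt{km}}>0. \tag{3}
$$
For $h\notin[-\Lambda,0]$ let $Q(h)=\max_{0\le t\le\Lambda}(t+|h|)/|t+h|$, with $Q(\infty)=1$, and put
$$
K=\sup_{\omega>0}\ Q(h(j\omega))\,\min\{2,|h(j\omega)|^{1/2}\}. \tag{4}
$$

**Theorem 1.** Every $F_H^{ab}(h(s))$ belongs to $\mathcal H_\infty$, and $K$ is finite.

*Proof.* As a function of $h$, $F_H^{ab}$ is proper and rational with poles in $[-\Lambda,0)$. By Section II-A, $h(s)\notin(-\infty,0]$ when $\operatorname{Re}s>0$, and $h(\infty)\in(0,\infty]$. Assumption A and $h(0)=0$ cover the imaginary axis. This proves the first claim.

For $t\ge0$ we have both $|t+h|\ge|\operatorname{Im}h|$ and $|t+h|\ge t|\operatorname{Im}h|/|h|$. Hence $Q(h)\le2|h|/|\operatorname{Im}h|$, and by (3) the expression in (4) is bounded on some interval $(0,\omega_0]$. For $\omega\in[\omega_0,\infty]$, the points $h(j\omega)$ form a compact subset of the Riemann sphere disjoint from $[-\Lambda,0]$, on which $Q$ is continuous. ∎

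## V. Intermass Displacements

### A. Response on the Positive Real Axis

Resonance occurs near the negative real $h$-axis. Its worst case will turn out to be determined by the response at positive $h$, where (1) is a minimisation problem. For $\lambda>0$ define
$$
\Phi_{G,v}(\lambda)=\inf\{\mathcal E_G(\psi)+\lambda\|\psi\|^2:\ \psi\text{ real},\ \psi_o=1\}. \tag{5}
$$
The next theorem records standard consequences of the Dirichlet principle (see, e.g., [14]).

**Theorem 2.**

1. For a subnetwork $H$, $\Phi_{H,v}(\lambda)=F_H(\lambda)\le\min\{1,\lambda|H|\}$.
2. $\Phi_{G,v}(\lambda)=\sup_HF_H(\lambda)$, taken over all subnetworks.
3. $\Phi_{G,v}(\lambda)=1/(1+R_{G,v}(\lambda))$, where $R_{G,v}(\lambda)=e_v^{\mathrm T}(\lambda I+\mathcal L_G)^{-1}e_v$.

*Proof.* 1) The unique minimiser satisfies (1) with $h=\lambda$, so (2) gives the minimum. The bounds come from taking $\psi=0$ and $\psi=1$ on the masses.

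2) Restricting $\psi$ to $H$ shows that $F_H\le\Phi_{G,v}$. Conversely, the minimisers for the subgraphs induced on the balls $B(v,r)$ take values in $[0,1]$, since truncation does not increase the cost. A subsequence converges pointwise, and Fatou's lemma applies to its limit.

3) By the Cauchy–Schwarz inequality,
$$
\min\{\chi^{\mathrm T}(\lambda I+\mathcal L_G)\chi:\ \chi_v=1\}=1/R_{G,v}(\lambda). \tag{6}
$$
Thus (5) equals the minimum over $t=\psi_v$ of $(1-t)^2+t^2/R_{G,v}$. ∎

We now introduce the index
$$
\beta_N(G,v)=\sup_{\lambda>0}\frac{\min\{\Phi_{G,v}(\lambda),\,N\lambda\}}{\sqrt\lambda},\qquad \beta_N(G)=\sup_v\beta_N(G,v). \tag{7}
$$
It does not involve $m$ or $Y$. Comparison with a single mass gives $\lambda/(1+\lambda)\le\Phi_{G,v}\le1$, and therefore
$$
\tfrac12\le\beta_N(G,v)\le\sqrt N. \tag{8}
$$

### B. Bounds on the Amplification

Our main result is that (7) gives the order of the worst gain on every graph.

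**Theorem 3.** Under Assumption A there is a constant $K_0>0$, depending only on $m$ and $Y$, such that for all $G$, $v$ and $N$,
$$
K_0\,\beta_N(G,v)\le\gamma_N^0(G,v)\le K\,\beta_N(G,v).
$$

*Proof.* See Appendix A for the upper bound and Appendix B for the lower bound. ∎

The left-hand inequality asserts the existence of a resonant subnetwork. It does not say that a prescribed subnetwork, such as a ball, has a large gain.

For an interior link, the shape of the graph around that link also enters.

**Theorem 4.** Under Assumption A, if $ab$ is an edge of a subnetwork $H$ of $(G,v)$ and $|H|\le N$, then
$$
\|F_H^{ab}(h(s))\|_\infty\le K\sqrt{2\beta_N(G,v)\big(\beta_N(G,a)+\beta_N(G,b)\big)}. \tag{9}
$$
Consequently
$$
K_0\,\beta_N(G)\le\gamma_N(G)\le2K\beta_N(G).
$$

*Proof.* Inequality (9) is proved in Appendix A. Combining it with Theorem 3 gives the second statement. ∎

### C. Volume Growth

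Boundedness in $N$ can now be decided by counting masses.

**Theorem 5.** Under Assumption A,
$$
\tfrac12K_0\sqrt{\kappa(G,v)}\le\sup_N\gamma_N^0(G,v)\le3K\sqrt\Delta\,\kappa(G,v),
$$
$$
\tfrac12K_0\sqrt{\kappa(G)}\le\sup_N\gamma_N(G)\le6K\sqrt\Delta\,\kappa(G).
$$
In particular, $\gamma_N^0(G,v)$ is bounded if and only if $G$ has linear growth from $v$, and $\gamma_N(G)$ is bounded if and only if $G$ has uniformly linear growth.

*Proof.* Write $\kappa=\kappa(G,v)$ and $\Phi=\Phi_{G,v}$. Since $\sup_N\beta_N(G,v)=\sup_\lambda\Phi(\lambda)/\sqrt\lambda$, Theorems 3 and 4 reduce the claim to
$$
\tfrac12\sqrt\kappa\le\sup_{\lambda>0}\frac{\Phi(\lambda)}{\sqrt\lambda}\le3\sqrt\Delta\,\kappa. \tag{10}
$$

For the upper bound, use $\psi_a=\max\{0,1-d(v,a)/r\}$ in (5). This function is supported on $B(v,r)$ and varies across at most $\Delta|B(v,r)|$ links, so $\Phi(\lambda)\le\kappa(\Delta/r+\lambda r)$. When $\lambda\le\Delta$, the choice $r=\lceil\sqrt{\Delta/\lambda}\rceil$ gives $\Phi\le3\kappa\sqrt{\Delta\lambda}$. When $\lambda>\Delta$, the same bound follows from $\Phi\le1$.

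For the lower bound, fix $r$, put $B=B(v,r)$ and take $\lambda=1/(r|B|)$. Given $\psi$ with $\psi_o=1$, let $t=\min_B|\psi|$. A vertex attaining this minimum is joined to $o$ by at most $r$ links. Hence
$$
\mathcal E_G(\psi)+\lambda\|\psi\|^2\ge\frac{(1-t)^2+t^2}{r}\ge\frac1{2r}.
$$
So $\Phi(\lambda)/\sqrt\lambda\ge\frac12\sqrt{|B|/r}$, and we take the supremum over $r$. ∎

The criterion is the same for all interconnections satisfying Assumption A. No choice among them, with or without inerters, can compensate for superlinear growth. The criterion also restricts the structure of $G$. A graph whose subgraphs of radius at most $r$ have at most $Cr$ vertices, for all integers $r\ge1$, has treewidth at most $49C^2+30C$ [15]. Bounded $\gamma_N(G)$ therefore forces finite treewidth.

In a chain, the limiting displacements decrease in modulus with distance from the movable point [1, Theorem 6]. One might expect, for fixed $v$, that a bound for the ground link would control the other links too. Branching destroys this, to an extent that can be determined exactly.

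**Theorem 6.** Let Assumption A hold with $\Delta\ge3$.

1. For all $G$, $v$ and $N$,
$$
\gamma_N(G,v)\le2K\big(3\sqrt\Delta\,\kappa(G,v)\big)^{1/2}N^{1/4}.
$$
2. There is $K_1>0$, depending only on $m$ and $Y$, such that for every $N$ some tree with degrees at most three satisfies $\kappa(G,v)\le5$ and $\gamma_N(G,v)\ge K_1N^{1/4}$.
3. There is an infinite tree with degrees at most three and $\kappa(G,v)\le6$ for which $\gamma^0_N(G,v)$ is bounded, while $\gamma_N(G,v)\ge K_1N^{1/4}$ for infinitely many $N$.

*Proof.* Theorem 3, (8) and (9) bound the gain of every link by $2K\beta_N(G,v)^{1/2}N^{1/4}$. Part 1 then follows from (10). For parts 2 and 3 see Appendix C. ∎

### D. Examples

*Chains and strips.* For the half-line driven at its end, (5) gives $\Phi=(\lambda+\Phi)/(1+\lambda+\Phi)$. Thus
$$
\Phi_{\rm ch}(\lambda)=\tfrac12\big(\sqrt{\lambda^2+4\lambda}-\lambda\big)\le\sqrt\lambda ,
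$$
which is the attractive fixed point $\mu_+^{(1)}$ of [1] evaluated at $h=\lambda$. Here $\kappa(G)\le2$, so Theorem 5 recovers the boundedness found in [1]. It also applies to ladders and lattice strips of any fixed cross-section, with any masses and links removed, provided that what remains is connected.

*Comb.* Attach a half-line to every mass of a half-line, and drive the end of the latter. Minimising first over the teeth in (5) gives $\Phi(\lambda)=\Phi_{\rm ch}(\lambda+\Phi_{\rm ch}(\lambda))$, which is of order $\lambda^{1/4}$ for $\lambda\le1$.

*Lattices.* On $\mathbb Z^D$, Fourier transformation gives
$$
R(\lambda)=\frac1{(2\pi)^D}\int_{[-\pi,\pi]^D}\frac{d\theta}{\lambda+\sum_{i=1}^D(2-2\cos\theta_i)} .
$$
For $\lambda\le1$ this is of order $\ln(2/\lambda)$ when $D=2$, and of order one when $D\ge3$.

In each case the order of (7) is found by balancing $\Phi(\lambda)$ against $N\lambda$. Theorem 3 then gives Table I. All vertices of a lattice are equivalent, so by Theorem 4 the last two rows also give the order of $\gamma_N(G)$.

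**Table I. Order of the worst gain of the ground link.**

| Graph | $\Phi(\lambda)$ for $\lambda\le1$ | $\gamma_N^0(G,v)$ for $N\ge2$ |
|---|---|---|
| Chain | $\lambda^{1/2}$ | $1$ |
| Comb | $\lambda^{1/4}$ | $N^{1/3}$ |
| $\mathbb Z^2$ | $1/\ln(2/\lambda)$ | $(N/\ln N)^{1/2}$ |
| $\mathbb Z^D$, $D\ge3$ | $1$ | $N^{1/2}$ |

## VI. Conclusions

We have considered identical masses on a graph of bounded degree, joined by identical passive links satisfying Assumption A and driven through one such link. The worst gain of that link over subnetworks of at most $N$ masses is fixed, up to constants, by the response at positive real values of $h$. This identifies the geometric reason for bounded amplification in chains. The property holds for all links, subnetworks and points of attachment exactly when volume growth is uniformly linear. Linear growth from the point of attachment alone protects the ground link, but allows gains of order $N^{1/4}$ elsewhere. An exact geometric criterion for boundedness of all links with a fixed point of attachment is not obtained here.

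## Appendix A. Proof of the Upper Bounds in Theorems 3 and 4

Fix a subnetwork $H$ with $|H|\le N$. Let $u_i$ be real orthonormal eigenvectors of $L=L_H$, with eigenvalues $\lambda_i$, and set $u_i(o)=0$. From (1) and $L\mathbf 1=e_v$ we get $\mathbf 1-x=h(hI+L)^{-1}L^{-1}e_v$. Therefore
$$
F_H^{ab}(h)=\sum_i\frac{h\,u_i(v)\,(u_i(b)-u_i(a))}{\lambda_i(\lambda_i+h)} .
$$
Define
$$
S_{ab}(\lambda)=\sum_i\frac{\lambda\,(u_i(b)-u_i(a))^2}{\lambda_i(\lambda_i+\lambda)},
$$
so that $S_{ov}(\lambda)=F_H(\lambda)$. The definition of $Q$ and the Cauchy–Schwarz inequality give
$$
|F_H^{ab}(h)|\le Q(h)\sqrt{F_H(|h|)\,S_{ab}(|h|)}. \tag{11}
$$
By Theorem 2 and (8),
$$
F_H(\lambda)\le\min\{1,\beta_N(G,v)\sqrt\lambda\}\le\beta_N(G,v)\min\{2,\sqrt\lambda\}. \tag{12}
$$
By Theorem 1 the $\mathcal H_\infty$-norm may be computed on the imaginary axis. For $ab=ov$, the relations (4), (11) and (12) thus prove the upper bound in Theorem 3.

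For the other links we need to estimate $S_{ab}$.

**Lemma 1.** If $ab$ is an edge of $H$, then $S_{ab}(\lambda)\le2\big(\Phi_{H,a}(\lambda)+\Phi_{H,b}(\lambda)\big)$.

*Proof.* Let $\varphi=L^{-1}(e_b-e_a)$ and $\varphi_o=0$. Minimising separately in each eigendirection shows that
$$
S_{ab}(\lambda)=\min_{\psi_o=0}\ \mathcal E_H(\varphi-\psi)+\lambda\|\psi\|^2. \tag{13}
$$
We have $\varphi_v=\mathbf 1^{\mathrm T}L\varphi=0$, and so $\mathcal L_H\varphi=e_b-e_a$. By the maximum principle, $\varphi_a\le\varphi\le\varphi_b$. Also
$$
\varphi_b-\varphi_a=\mathcal E_H(\varphi)\ge(\varphi_b-\varphi_a)^2 .
$$
It follows that $\mathcal E_H(\varphi)\le1$ and $|\varphi|\le1$. Taking $\psi=0$ in (13) gives $S_{ab}\le1$.

Let $\chi^a$ and $\chi^b$ be the minimisers in (6) for the graph $H$ at the vertices $a$ and $b$. They take values in $[0,1]$. Their pointwise maximum $\chi$ equals one at $a$ and $b$, and termwise comparison gives
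$$
\chi^{\mathrm T}(\lambda I+\mathcal L_H)\chi\le R_{H,a}^{-1}+R_{H,b}^{-1}.
$$
Put $\eta=1-\chi$. Expanding each edge term yields the usual ground-state identity
$$
\mathcal E_H(\eta\varphi)=(\eta^2\varphi)^{\mathrm T}\mathcal L_H\varphi+\sum_{\text{edges }pq}\varphi_p\varphi_q(\eta_p-\eta_q)^2 .
$$
The first term vanishes because $\eta_a=\eta_b=0$. The second is at most $\chi^{\mathrm T}\mathcal L_H\chi$. Taking $\psi=\chi\varphi$ in (13) therefore gives
$$
S_{ab}\le\min\{1,\ R_{H,a}^{-1}+R_{H,b}^{-1}\}.
$$
Since $\min\{1,R^{-1}\}\le2/(1+R)$, the lemma follows from part 3 of Theorem 2. ∎

The graph $H$ is also a subnetwork of $(G,a)$ and of $(G,b)$, so (12) applies at $a$ and at $b$. Substituting these bounds and Lemma 1 in (11) proves (9). ∎

## Appendix B. Proof of the Lower Bound in Theorem 3

By part 2 of Theorem 2, $\beta_N(G,v)$ is the supremum of $\beta_N(G',v)$ over subnetworks $G'$. We may therefore assume that $G$ is finite.

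Two lemmas are needed. The first produces an exact mode of vibration in which some masses are fractional. The second replaces them by whole masses with a controlled error.

For $\mu>0$ consider
$$
J(\mu)=\min\{\mathcal E_G(w)+\mu P(w):\ w_o=0,\ 0\le w\le1\},\qquad P(w)=\sum_{a\in G}(1-w_a^2). \tag{14}
$$
This is a graph version of the obstacle potential used in phase-field models [16]. The resulting mass distribution, full in one region and absent beyond it, is reminiscent of Krein's extremal strings [17].

The function $J$ is continuous and $J(\mu)/\mu$ is nonincreasing. Taking $w=1$ on the masses gives $J\le1$. Taking $\psi=1-w$ in (5), and using $(1-w)^2\le1-w^2$, gives $J\ge\Phi_{G,v}$.

**Lemma 2.** There exist $\mu>0$, a minimiser $w$ in (14) and numbers $\rho_a\in[0,1]$, equal to one on $U=\{a\in G:w_a<1\}$, such that, with $J=J(\mu)$,
$$
(L_Gw)_a=\mu\rho_aw_a\quad\text{for all }a\in G, \tag{15}
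$$
$$
\frac J{\sqrt\mu}\ge\beta_N(G,v),\qquad \sum_a\rho_a=\frac J\mu\le N,\qquad w_v\ge\frac J2. \tag{16}
$$

*Proof.* The continuous function $\min\{J(\mu),N\mu\}/\sqrt\mu$ tends to zero at both ends of $(0,\infty)$. Choose $\mu$ to maximise it. Then $J\le N\mu$, since otherwise the function would be strictly increasing near $\mu$. Hence the maximum is $J/\sqrt\mu$, and it is at least $\beta_N(G,v)$.

For $\mu'>\mu$ we have $J(\mu')\le N\mu'$, so maximality gives $J(\mu')\le J\sqrt{\mu'/\mu}$. Let $w'$ be a minimiser at $\mu'$. Using it as a trial function at $\mu$ gives
$$
(\mu'-\mu)P(w')\le J(\mu')-J\le\frac{J(\mu'-\mu)}{2\mu}.
$$
Let $\mu'\downarrow\mu$ along a sequence for which $w'$ converges. The limit $w$ is a minimiser at $\mu$ with $\mu P(w)\le J/2$. Thus $\mathcal E_G(w)\ge J/2>0$.

If $w_a=0$ at some mass, optimality requires $(L_Gw)_a\ge0$, so $w$ vanishes at all neighbours of $a$. Connectedness would then give $w=0$, which is impossible. Hence $w>0$ on $G$, and optimality gives $(L_Gw)_a=\mu w_a$ on $U$. Where $w_a=1$, optimality gives $(L_Gw)_a\le\mu$, while $(L_Gw)_a\ge0$ because $w\le1$. This defines $\rho$ and proves (15).

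Multiplying (15) by $w_a$ and summing gives $\mathcal E_G(w)=\mu\sum\rho_aw_a^2$. Since $P(w)=\sum\rho_a(1-w_a^2)$, we get $J=\mu\sum\rho_a$. Finally,
$$
w_v=\mathbf 1^{\mathrm T}L_Gw=\mu\sum_a\rho_aw_a\ge\mathcal E_G(w)\ge J/2. \qquad ∎
$$

**Lemma 3.** Suppose that $\mu<1$ in Lemma 2. Then there are a subnetwork $H$ with $|H|\le\min\{N,2J/\mu\}$ and real vectors $y,z,f$ on $H$ such that
$$
L_Hy=\mu(y+z+f),\qquad y_v=w_v,\qquad |y_a|\le2,\qquad|z_a|\le\mu, \tag{17}
$$
and every complex function $x$ with $x_o=1$ satisfies
$$
|x^{\mathrm T}f|\le1+\sqrt{|H|\,\mathcal E_H(x)}. \tag{18}
$$

*Proof.* If $w_v=1$, the ground link would give $(L_Gw)_v\ge1>\mu$. So $v\in U$.

The subgraph induced on $U$ is connected. Indeed, on a component not containing $v$, the sum of $(L_Gw)_a$ would equal the sum of $w_a-1$ over the edges leaving that component. This is negative, contrary to (15). Choose a spanning tree of this subgraph, rooted at $v$. Let $\pi(a)$ be the parent of $a$, with $\pi(v)=o$.

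For each edge $ab$ with $a\in U$ and $b\notin U$, put $p_{ba}=(1-w_a)/\mu>0$. By (15), $\sum_ap_{ba}=\rho_b\le1$. Introduce an auxiliary node $\sigma$ and form the following circulation:

- the arc $\sigma\to b$ carries $\rho_b$, for each mass $b\notin U$;
- the arc $b\to a$ carries $p_{ba}$;
- the arc $a\to\pi(a)$, for $a\in U$, carries the sum of all $p_{ba'}$ with $a'$ in the subtree rooted at $a$;
- the arc $o\to\sigma$ carries $\sum_{b\notin U}\rho_b$.

Round it to an integer circulation as in Section II-B, and let $q_{ba}\in\{0,1\}$ be the new value on $b\to a$. For each $b$, at most one $q_{ba}$ is nonzero.

Let $H$ consist of the subgraph induced on $U$, together with a leaf $b$ attached to $a$ whenever $q_{ba}=1$. The number of added leaves is the rounded value on $o\to\sigma$. Hence, by (16),
$$
|H|\le|U|+\Big\lceil\sum_{b\notin U}\rho_b\Big\rceil=\lceil J/\mu\rceil .
$$
Since $1\le J/\mu\le N$, this is at most $\min\{N,2J/\mu\}$.

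For $a\in U$, set
$$
y_a=w_a,\qquad z_a=0,\qquad f_a=\sum_b(p_{ba}-q_{ba}).
$$
For an added leaf $b$ attached to $a$, set
$$
y_b=w_a+\mu,\qquad z_b=1-y_b,\qquad f_b=0 .
$$
Since $0<1-w_a=\mu p_{ba}\le\mu$, we have $1\le y_b\le1+\mu$. This gives the bounds in (17).

At an added leaf, $(L_Hy)_b=\mu=\mu(y_b+z_b)$. At $a\in U$, the edges leaving $U$ contribute $-\mu\sum_bp_{ba}$ to $(L_Gw)_a$ and $-\mu\sum_bq_{ba}$ to $(L_Hy)_a$. All other contributions agree, so $(L_Hy)_a=\mu w_a+\mu f_a$. This proves (17).

Let $\tau_a$ be the original value minus the rounded value on $a\to\pi(a)$, so that $|\tau_a|\le1$. Conservation at $a$ gives $f_a=\tau_a-\sum_{\pi(a')=a}\tau_{a'}$. Summing by parts,
$$
x^{\mathrm T}f=\tau_vx_o+\sum_{a\in U}\tau_a\,(x_a-x_{\pi(a)}).
$$
The Cauchy–Schwarz inequality now gives (18). ∎

*Proof of the lower bound.* Below, $C$ denotes positive constants depending only on $m$ and $Y$. By (3) there is $\mu_0\in(0,1/64]$, also depending only on $m$ and $Y$, such that for $0<\mu\le\mu_0$,
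$$
|h_\mu+\mu|\le C\mu^{3/2},\qquad \operatorname{Im}h_\mu\ge\mu^{3/2}/C,\qquad |h_\mu|\le2\mu. \tag{19}
$$

Take $\mu$ from Lemma 2. If $\mu>\mu_0$, then (16) and $J\le1$ give $\beta_N(G,v)\le\mu_0^{-1/2}$. The subnetwork consisting of $v$ alone then shows that
$$
\gamma^0_N(G,v)\ge\|h/(1+h)\|_\infty\ge\mu_0^{1/2}\,\|h/(1+h)\|_\infty\,\beta_N(G,v),
$$
which is a bound of the required form.

Now let $\mu\le\mu_0$, and take $H$ from Lemma 3. Let $x$ solve (1) with $h=h_\mu$, and write $F=F_H(h)$. Taking imaginary parts in (2), and in (2) divided by $h$, gives
$$
\|x\|^2\le\frac{|F|}{\operatorname{Im}h}\le C|F|\mu^{-3/2},\qquad
\mathcal E_H(x)\le\frac{|h||F|}{\operatorname{Im}h}\le C|F|\mu^{-1/2}. \tag{20}
$$
Since $L_H$ is symmetric, (1) and (17) give
$$
w_v=e_v^{\mathrm T}y=x^{\mathrm T}(hI+L_H)y=(h+\mu)\,x^{\mathrm T}y+\mu\,x^{\mathrm T}z+\mu\,x^{\mathrm T}f .
$$
Using (16)–(20) and $|H|\le2J/\mu$, we obtain
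$$
\frac J2\le\mu+\sqrt{|H|}\Big[(2|h+\mu|+\mu^2)\|x\|+\mu\sqrt{\mathcal E_H(x)}\Big]
\le\mu+C\mu^{1/4}\sqrt{J|F|}.
$$
By (8) and (16), $J\ge\sqrt\mu/2\ge4\mu$. The term $\mu$ can therefore be absorbed on the left, leaving
$$
|F|\ge\frac{J}{C\sqrt\mu}\ge\frac{\beta_N(G,v)}C .
$$
Here $F$ is a value of the frequency response of a subnetwork with at most $N$ masses, so the proof is complete. ∎

## Appendix C. Proof of Theorem 6, Parts 2 and 3

The tree has three components. A chain, driven at its fundamental resonance, draws power from the movable point. A long branch attached low on the chain carries this power away. At the tip of the branch, two binary trees oscillate against one another.

For a large integer $n$, put
$$
\ell=2^n,\qquad \mu=\frac3{8\ell},\qquad M=\Big\lfloor\frac\pi{2\sqrt\mu}\Big\rfloor,\qquad p=\lfloor\mu^{-1/4}\rfloor ,
$$
so that $1\le p<M\le\ell$. The tree $G_n$ is built as follows.

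- Take a chain of masses $1,\dots,M$, with $v=1$.
- Attach to mass $p$ a path of $\ell$ further masses, and call the last one the *tip*.
- Join the tip to the roots of two complete binary trees, with $n$ and $n+1$ levels.

All degrees are at most three, and $|G_n|\le M+4\ell\le5\ell$. For $r\le\ell$, the ball $B(v,r)$ misses the binary trees and contains at most $2r$ masses. Hence $\kappa(G_n,v)\le5$.

Let $h=h_\mu$. We solve the equations of motion from the leaves towards the movable point, normalising the displacement of the tip to one. Implied constants depend only on $m$ and $Y$. By (3), $2^nh=-3/8+O(\sqrt\mu)$.

*The binary trees.* Number the levels from the leaves, starting at one. The equations of motion are satisfied when the displacement on level $i$ is proportional to $X_i$, where
$$
X_0=X_1=1,\qquad X_{i+1}=(3+h)X_i-2X_{i-1},
$$
and the tip plays the role of the level above the root. The characteristic roots are $z_1=1-h+O(\mu^2)$ and $z_2=2+O(\mu)$. Thus $X_i=(1-\alpha)z_1^i+\alpha z_2^i$, with
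$$
\alpha=\frac{1-z_1}{z_2-z_1}=h+O(\mu^2).
$$
For $i\le n+2$ this gives $X_i=1+2^ih+O(n\mu)$. Since $n\mu=O(\sqrt\mu)$,
$$
(X_n,X_{n+1},X_{n+2})=\big(\tfrac58,\tfrac14,-\tfrac12\big)+O(\sqrt\mu).
$$
The displacements across the links from the tip to the two roots are therefore
$$
1-\frac{X_n}{X_{n+1}}=-\frac32+O(\sqrt\mu),\qquad 1-\frac{X_{n+1}}{X_{n+2}}=\frac32+O(\sqrt\mu). \tag{21}
$$

*The branch.* Let $y_i$ be the displacement $i$ steps from the tip along the branch, so that $y_0=1$ and $y_\ell$ is the displacement of mass $p$. The leading terms in (21) cancel in the equation of motion of the tip. Hence $y_1-y_0=O(\sqrt\mu)$.

Write $2+h=2\cos\theta$, with complex $\theta=\sqrt\mu+O(\mu)$. The recurrence $y_{i+1}+y_{i-1}=(2+h)y_i$ gives
$$
y_i=\cos i\theta+A\sin i\theta,\qquad A=\frac{y_1-\cos\theta}{\sin\theta}=O(1).
$$
Since $\ell\operatorname{Im}\theta=O(1)$, it follows that
$$
y_\ell=O(1),\qquad y_\ell-y_{\ell-1}=O(\sqrt\mu). \tag{22}
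$$

*The chain.* Give the movable point the index $0$. The sequence $u_i=\cos\big((M+\frac12-i)\theta\big)$ satisfies the same recurrence and the free-end condition $u_{M+1}=u_M$. We have $(M+\frac12)\theta=\pi/2+O(\sqrt\mu)$ and $p\theta=\mu^{1/4}+O(\sqrt\mu)$. Hence
$$
u_0=O(\sqrt\mu),\qquad u_p=\mu^{1/4}+O(\sqrt\mu),\qquad \frac{\sin p\theta}{\sin\theta}=O(\mu^{-1/4}). \tag{23}
$$
The equations of motion of masses $1,\dots,M$, including the force of the branch on mass $p$, are solved by
$$
x_i=y_\ell\frac{u_i}{u_p}+(y_\ell-y_{\ell-1})\frac{\sin\big(\max\{p-i,0\}\,\theta\big)}{\sin\theta},\qquad 0\le i\le M .
$$
By (22) and (23), $x_0=O(\mu^{1/4})$. Also $x_0\ne0$, because the solution is nonzero and $hI+L_{G_n}$ is invertible.

Dividing the solution by $x_0$, we find that both links in (21) have gain at least a constant multiple of $\mu^{-1/4}\asymp2^{n/4}$. For large $N$, choose the largest $n$ with $5\cdot2^n\le N$. For the finitely many remaining $N$, use a single mass and decrease $K_1$. This proves part 2.

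For part 3, start from the half-line $1,2,\dots$ with $v=1$. For each $n$ in an increasing sequence of large integers, attach the branch of $G_n$, with its binary trees, at the corresponding mass $p=p(n)$. Choose the sequence so sparse that $p(n)$ exceeds the total number of masses in all earlier attachments.

A ball $B(v,r)$ contains $r$ masses of the half-line. The last attachment that it meets contributes at most $r$ masses if $r\le\ell$, and at most $4\ell<4r$ otherwise. All earlier attachments together contribute fewer than $p(n)<r$. Hence $\kappa(G,v)\le6$, and $\gamma_N^0(G,v)$ is bounded by Theorem 5. Each selected $G_n$ is a subnetwork, so $\gamma_N(G,v)\ge K_1N^{1/4}$ for $N=5\cdot2^n$. ∎
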